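# ROC convex hull and minimax variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The ROC convex hull (ROCCH) is the nonparametric maximum likelihood estimator of a convex ROC curve, and a conditional bootstrap has been proposed for its pointwise variance. This paper determines how accurately that variance can be estimated by any method. We consider large independent samples of continuous scores with a convex ROC curve, and a fixed false positive rate in $(0,1)$ at which the true positive rate is below one. Accuracy is measured by the smallest factor within which an estimator is correct with probability tending to one, locally uniformly in the curve. We find the best possible factor in closed form at every such curve, and give one estimator that attains it at all of them. At the diagonal it equals $\{3/2-32/(9\pi)\}^{-1/2}\approx1.648$, whatever the class ratio. We also find the exact factor of the conditional bootstrap. It is one when the best factor is one, is otherwise at least the square of the best factor, and is infinite at the diagonal. The proofs rest on an inequality: adding a concave drift to a Brownian bridge cannot decrease the pointwise variance of its least concave majorant.

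**Keywords** ROC convex hull · Variance estimation · Minimax lower bound · Conditional bootstrap · Least concave majorant

## 1 Introduction

A receiver operating characteristic (ROC) curve records the trade-off made by a classifier that declares an instance positive when its score $X$ reaches a threshold $x$. Writing ND and D for the negative and the positive classes, the false and the true positive rates are

$$F(x)=P_{\rm ND}(X\ge x),\qquad G(x)=P_{\rm D}(X\ge x),$$

and the ROC curve is $R=G\circ F^{-1}$. As is customary in machine learning, we call an ROC curve *convex* when $R$ is a concave function. The ROC convex hull (ROCCH) $\tilde R$ is the least concave majorant of the empirical ROC curve (Provost and Fawcett 2001).

Building on Lloyd (2002), Lim and Won (2012) show that $\tilde R$ is the nonparametric maximum likelihood estimator of a convex ROC curve, even when one class distribution is held at its empirical estimate. This leads them to a *conditional bootstrap* for $\operatorname{Var}\tilde R(p)$, which resamples one class at a time and adds the two variances. They support it by a binormal simulation. It is natural to ask how accurate the procedure is over all convex curves, and how much better another method could be.

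Several related facts are known. Hsieh and Turnbull (1996) give the Gaussian limit of the empirical ROC curve. Beare and Moon (2015) and Beare and Fang (2017) show that the concave majorant operator is directionally differentiable, with a nonlinear derivative on straight segments. Westling et al. (2023) apply this to two samples ordered by likelihood ratio. Such nonlinearity makes the ordinary bootstrap inconsistent, although modified bootstraps restore consistency at each fixed distribution (Dümbgen 1993; Fang and Santos 2019). For the area under the ROCCH, Tcheuko and Samuelson (2013) find by simulation that taking the hull lowers the variance. For shrinkage estimators, Leeb and Pötscher (2006) use contiguity to show that risks cannot be estimated uniformly consistently, and our lower bound uses their type of argument. To our knowledge, however, neither the range of the variance of the ROCCH nor the best accuracy with which it can be estimated has been determined.

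In this paper we determine both in large samples, for continuous scores, a convex curve $R$, and a fixed $p\in(0,1)$ with $R(p)<1$. Near $R$, the normalized variance has explicit sharp limits $V_-$ and $V_+$ (Sect. 2). The best factor within which it can be estimated, locally uniformly and with probability tending to one, is $\sqrt{V_+/V_-}$. For balanced samples, the best factor over all curves with odds ratio at most $\Omega>1$ at $p$ is the larger of $1.647\ldots$ and $\sqrt\Omega$ (Sect. 3). The factor of the conditional bootstrap is $V_+/V_0$ for an explicit $V_0\le V_-$ (Sect. 4).

## 2 Limiting variance of the ROCCH

### 2.1 Setting

Let $\mathcal P$ consist of the pairs $(F,G)$ of continuous survival functions such that $G(x)=R(F(x))$ whenever $F(x)>0$, for some continuous concave $R:[0,1]\to[0,1]$ with $R(1)=1$. Then $R$ is nondecreasing, and $G(x)\le R(0)$ when $F(x)=0$.

We observe independent random samples of $m$ negatives and $n$ positives. Put $N=mn/(m+n)$ and $\varepsilon=N^{-1/2}$. Limits are taken along a sequence of sample sizes with

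$$N\to\infty,\qquad N/n\to\alpha\in[0,1],\qquad N/m\to\beta=1-\alpha .$$

Balanced samples have $\alpha=1/2$, and rare positives correspond to $\alpha=1$.

Fix $p\in(0,1)$ and a convex ROC curve $R$ with $r=R(p)<1$. Its slopes $a=R'(p+)$ and $b=R'(p-)$ satisfy

$$0<\frac{1-r}{1-p}\le a\le b\le\frac rp. \tag{1}$$

For an interval $J=(u,w)$ containing $p$, let $\omega(J)=(p-u)(w-p)/(w-u)$, which increases with $J$. If $R$ is affine near $p$, let $I\subset(0,1)$ be the largest open interval around $p$ on which it is affine, and put $\omega=\omega(I)$. Otherwise put $\omega=0$. Define

$$\sigma^2(s)=\alpha r(1-r)+\beta s^2p(1-p),\qquad c^2=\alpha a+\beta a^2,\qquad v_0=\frac32-\frac{32}{9\pi}\approx0.368,$$

and

$$V_+=\sigma^2(b),\qquad V_-=\sigma^2(a)-(1-v_0)c^2\omega,\qquad V_0=\sigma^2(a)-c^2\omega. \tag{2}$$

We say that a sequence $(F_N,G_N)\in\mathcal P$ *approaches* $R$ if its ROC curves $R_N$ converge to $R$ pointwise on $(0,1]$. The quantity to be estimated is $V_N=N\operatorname{Var}\tilde R(p)$, computed under $(F_N,G_N)$. The *accuracy factor* $C(T;R)$ of an estimator sequence $T=(T_N)$ is the infimum of the numbers $C\ge1$ such that

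$$P\{C^{-1}V_N\le T_N\le CV_N\}\to1 \tag{3}$$

along every sequence approaching $R$. It is infinite if there is no such $C$. A factor of one means locally uniform consistency.

### 2.2 Curvature increases the variance

Let $J$ be a bounded open interval containing $p$. For $f$ continuous and bounded above on $J$, let $M_Jf$ be the value at $p$ of its least concave majorant. Equivalently, $M_Jf$ is the supremum at $p$ of the chords of $f$ that span $p$. With $\|\cdot\|$ denoting the supremum norm, we have $|M_Jf-M_Jg|\le\|f-g\|$. Also $M_J(f+\ell)=M_Jf+\ell(p)$ for affine $\ell$.

Let $B$ be a Brownian bridge on $J$, so that $\operatorname{Var}B(p)=\omega(J)$.

**Theorem 1** *Let $\theta:J\to\mathbb R$ be continuous and bounded above, and let $\kappa:J\to\mathbb R$ be concave. Then*

$$\operatorname{Var}M_J(\theta+B)\le\operatorname{Var}M_J(\theta+\kappa+B)\le\omega(J).$$

*Proof* We use the Gaussian covariance identity (Houdré et al. 1998), which Chatterjee (2014) applies extensively to maxima. If $Z,Z'$ are independent centered Gaussian vectors with nonsingular covariance $K$, and $f$ is Lipschitz, then

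$$\operatorname{Var}f(Z)=\int_0^1E\big[\nabla f(Z)^{\top}K\,\nabla f(Z_\rho)\big]d\rho,\qquad Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'. \tag{4}$$

Take a finite set $S\subset J$ containing $p$. For $y\in\mathbb R^S$, let $M^Sy$ be the maximum of $\int y\,d\mu$ over probability measures on $S$ with mean $p$. If no three of the points $(t,y_t)$ are collinear, the maximizer $\mu_y$ is unique and is the gradient of $M^S$ at $y$. It is the point mass at $p$ if $p$ is a vertex of the upper hull. Otherwise it is carried by the nearest vertices on either side of $p$.

If $y+\kappa$ lies on or below one of its chords at $t$, then so does $y$, because $\kappa$ lies on or above its chords. Hence every vertex for $y$ is a vertex for $y+\kappa$. The support of $\mu_{y+\kappa}$ therefore lies in the interval spanned by the support of $\mu_y$. Comparing a concave function $k$ with its chord on that interval, and using Jensen's inequality, we obtain

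$$\int k\,d\mu_y\le\int k\,d\mu_{y+\kappa}\le k(p). \tag{5}$$

Now let $Z$ be the restriction of $B$ to $S$. Collinearity has probability zero, so (4) gives

$$\operatorname{Var}M^S(\theta+Z)=\int_0^1E\iint K(s,t)\,\mu_{\theta+Z}(ds)\,\mu_{\theta+Z_\rho}(dt)\,d\rho .$$

For $J=(u,w)$ the covariance is $K(s,t)=(s\wedge t-u)(w-s\vee t)/(w-u)$, which is concave in each argument separately. Apply (5) to the two measures in turn. The double integral does not decrease when $\theta$ is replaced by $\theta+\kappa$, and it never exceeds $K(p,p)=\omega(J)$.

Finally, let $S$ increase to a dense subset of $J$. Then $M^S(\theta+Z)-M^S\theta$ converges to $M_J(\theta+B)-M_J\theta$ and is bounded in absolute value by $\|B\|$. The same holds for $\theta+\kappa$, so the variances converge. □

For one family of drifts the law is explicit. Let $\Lambda_J$ be the tent function that equals one at $p$, vanishes at the ends of $J$, and is affine on each side of $p$. The case $h=0$ below is known, in the equivalent setting of Brownian motion (Carolan and Dykstra 2001; Ouaki and Pitman 2022).

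**Lemma 1** *Let $h\in\mathbb R$, and let $X\sim\mathcal N(h,1)$ and $\Gamma\sim\chi^2_4$ be independent. Then $\omega(J)^{-1/2}M_J\big(h\,\omega(J)^{1/2}\Lambda_J+B\big)$ has the law of*

$$Y_h=\tfrac12\big(X+\sqrt{X^2+\Gamma}\big).$$

*The variance $v(h)=\operatorname{Var}Y_h$ satisfies $v(0)=v_0$, $v(+\infty)=1$ and $v(-\infty)=0$.*

*Proof* Condition on the value $x$ of the path at $p$. Its two halves are independent Brownian bridges, of lengths $l_0$ and $l_1$, say. Fix $y>\max(x,0)$. Let $A_i$ be the least height, at the $i$th end of $J$, of a line through $(p,y)$ that lies above the $i$th half. The line-crossing formula for a bridge gives

$$P(A_i>z)=\exp\{-2z(y-x)/l_i\},\qquad z\ge0 .$$

The majorant is at most $y$ at $p$ exactly when a single line through $(p,y)$ lies above both halves, that is, when $(l_1A_0+l_0A_1)/(l_0+l_1)\le y$. The left side has the law of $\omega(J)\Gamma/\{4(y-x)\}$. The event therefore has probability $P\{x+\sqrt{x^2+\omega(J)\Gamma}\le2y\}$. Since $x$ has the law of $\omega(J)^{1/2}X$, the first claim follows.

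At $h=0$, the two terms of $Y_h$ are uncorrelated by symmetry, and the square root is a $\chi_5$ variable with squared mean $128/(9\pi)$. Thus $v(0)=\{6-128/(9\pi)\}/4=v_0$. Finally, $Y_h-\max(X,0)$ lies in $[0,\sqrt\Gamma/2]$ and tends to zero as $|h|\to\infty$, which gives the two limits. □

To apply these results to two samples, put $\xi=\sqrt\beta B_1$ and $\eta=\sqrt\alpha B_2$, where $B_1,B_2$ are independent Brownian bridges on $[0,1]$. Suppose that $\omega>0$ and $J\subset I$, and let $\zeta=\eta\circ R-a\xi$. On $J$, the process $\zeta$ is the sum of its chord and an independent process $cB$. Since $\operatorname{Var}\zeta(p)=\sigma^2(a)$, the chord has variance $\sigma^2(a)-c^2\omega(J)$ at $p$. Hence

$$\operatorname{Var}M_J(\theta+\zeta)=\sigma^2(a)-c^2\omega(J)+\operatorname{Var}M_J(\theta+cB). \tag{6}$$

This identity does not require $\alpha+\beta=1$. Taking $J=I$ also shows that $V_0\ge0$, and so $V_-\ge v_0\sigma^2(a)>0$.

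### 2.3 Limit of the ROCCH

For survival functions $f,g$, the value at $p$ of their ROC hull is

$$H(f,g)=\sup\Big\{\int g\,d\mu:\int f\,d\mu=p\Big\}=\min_{0\le s\le1/p}\ \sup_x\{g(x)-s(f(x)-p)\}.$$

Here $\mu$ ranges over probability measures on at most two thresholds in $[-\infty,\infty]$. The second expression holds because the hull has a supporting line at $p$ with slope in $[0,1/p]$. It implies

$$|H(f,g)-H(f',g')|\le\|g-g'\|+\|f-f'\|/p. \tag{7}$$

We have $H(F_N,G_N)=R_N(p)$ and $H(\hat F,\hat G)=\tilde R(p)$, where $\hat F,\hat G$ are the empirical survival functions.

Let $(F_N,G_N)$ approach $R$. Put $s_N=R_N'(p+)\in[0,1/p]$ and

$$\theta_N(t)=\frac{R_N(t)-R_N(p)-s_N(t-p)}{\varepsilon},\qquad\psi_N(u)=\frac{R_N(p+\varepsilon u)-R_N(p)}{\varepsilon}.$$

The function $\theta_N$ is concave, nonpositive, zero at $p$, and monotone on each side of $p$. On compact sets the slopes of $\psi_N$ lie in $[a-o(1),b+o(1)]$, as is seen by comparison with secants of $R_N$ over fixed intervals on either side of $p$.

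By the Helly and Arzelà–Ascoli theorems, every subsequence has a further subsequence along which $\theta_N\to\theta$ pointwise in $[-\infty,0]$ and $\psi_N\to\psi$ locally uniformly. We call such a sequence *regular*. The slopes of $\psi$ lie in $[a,b]$. There are two cases, and in each we define a Lipschitz functional $L$ on $C[0,1]^2$.

1. *$\theta$ is finite near $p$.* Let $J$ be the open interval with the same ends as $\{\theta>-\infty\}$. Since $\varepsilon\theta_N\to0$ on $J$, we have $J\subset I$ and $s_N\to a=b$. Put $L(\xi,\eta)=M_J(\theta+\eta\circ R-a\xi)$.
2. *$\theta=-\infty$ throughout at least one side of $p$.* Put $L(\xi,\eta)=\eta(r)+\psi(-\xi(p))$.

The next lemma is a pointwise version of the directional differentiability mentioned in Sect. 1. It allows the curve to vary with $N$ and to have corners.

**Lemma 2** *Let $(F_N,G_N)$ be regular and let $\xi,\eta$ be any continuous functions on $[0,1]$. If survival functions $f_N,g_N$ satisfy*

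$$f_N=F_N+\varepsilon\,\xi\circ F_N+o(\varepsilon),\qquad g_N=G_N+\varepsilon\,\eta\circ G_N+o(\varepsilon)$$

*uniformly, then $D_N=\{H(f_N,g_N)-R_N(p)\}/\varepsilon\to L(\xi,\eta)$.*

*Proof* Write $t=F_N(x)$ and $d_N(x)=\{R_N(t)-G_N(x)\}/\varepsilon$. The latter is nonnegative, and vanishes when $t>0$. Uniformly in $x$,

$$Y_N(x):=\frac{g_N(x)-R_N(p)-s_N(f_N(x)-p)}{\varepsilon}=\theta_N(t)-d_N(x)+\eta(G_N(x))-s_N\xi(t)+o(1). \tag{8}$$

Thus $Y_N$ is uniformly bounded above, and $D_N$ is bounded by (7). Choose measures $\mu_N$ on at most two thresholds with $\int f_N\,d\mu_N=p$ and $\int Y_N\,d\mu_N=D_N+o(1)$.

*Case 1.* For $u<p<w$ in $J$, take thresholds with $t=u$ and $t=w$. By (8), $\liminf D_N$ is at least the value at $p$ of the corresponding chord of $\theta+\eta\circ R-a\xi$. Hence $\liminf D_N\ge L(\xi,\eta)$.

For the reverse inequality, pass to a subsequence attaining $\limsup D_N$ along which the weights of $\mu_N$ converge to $\lambda_i$ and the values of $t$ at its atoms converge to $t_i$. Then $\sum\lambda_it_i=p$. An atom with $\lambda_i=0$ contributes at most $o(1)$.

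At an atom with $\lambda_i>0$, $Y_N$ is bounded below, so $\theta_N(t)$ and $d_N(x)$ are bounded. If $t_i\ne p$, then eventually $\theta_N(t)\le\theta_N(t')$ for each $t'$ strictly between $p$ and $t_i$. It follows that $t_i\in\bar J$ and $\limsup\theta_N(t)\le\bar\theta(t_i)$, where $\bar\theta$ extends $\theta|_J$ to $\bar J$ by continuity. The same bound holds if $t_i=p$, since $\theta_N\le0$. Moreover $G_N(x)\to r+a(t_i-p)=R(t_i)$. Therefore

$$\limsup D_N\le\sum_{\lambda_i>0}\lambda_i(\bar\theta+\eta\circ R-a\xi)(t_i)\le L(\xi,\eta).$$

*Case 2.* Suppose that $\theta=-\infty$ to the right of $p$. The other side is symmetric. By (8), $\int\theta_N(t)\,d\mu_N$ is bounded below, so $\mu_N(t\ge p+\gamma)\to0$ for every $\gamma>0$. As $\int t\,d\mu_N\to p$, we get $t\to p$ and $G_N\to r$ in $\mu_N$-probability. Consequently $\int t\,d\mu_N=p-\varepsilon\xi(p)+o(\varepsilon)$, and Jensen's inequality yields

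$$H(f_N,g_N)\le R_N\big(p-\varepsilon\xi(p)+o(\varepsilon)\big)+\varepsilon\eta(r)+o(\varepsilon).$$

Thus $\limsup D_N\le L(\xi,\eta)$.

Conversely, take two thresholds with $t=p-\varepsilon\xi(p)\pm\varepsilon\gamma$. Their values of $f_N$ eventually lie on opposite sides of $p$. At both, $g_N\ge R_N(p)+\varepsilon\{\psi(-\xi(p)-\gamma)+\eta(r)+o(1)\}$. Letting $\gamma\to0$ completes the proof. □

We may write $\hat F=U_m\circ F_N$ and $\hat G=U'_n\circ G_N$, with independent uniform empirical distribution functions $U_m,U'_n$. By Donsker's theorem and almost sure representation, we may assume that $\sqrt m(U_m-\mathrm{id})\to B_1$ and $\sqrt n(U'_n-\mathrm{id})\to B_2$ uniformly, almost surely. We use this coupling throughout. Lemma 2 then applies with the Gaussian processes $\xi,\eta$ of Sect. 2.2.

By (7) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $D_N$ has bounded fourth moments. Hence $V_N\to\operatorname{Var}L(\xi,\eta)$ along a regular sequence. In Case 1, $\theta$ is concave, so (6), Theorem 1 and Lemma 1 give

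$$\sigma^2(a)-(1-v_0)c^2\omega(J)\le\lim V_N\le\sigma^2(a). \tag{9}$$

In Case 2, suppose that the slopes of $\psi$ lie in $[a',b']$ with $a'\ge0$. Writing a variance as half the mean squared difference of two independent copies gives

$$\sigma^2(a')\le\lim V_N\le\sigma^2(b'). \tag{10}$$

In particular, along any sequence approaching $R$, all limit points of $V_N$ lie in $[V_-,V_+]$.

### 2.4 Moving one operating point yields both extremes

Fix any $(F,G)\in\mathcal P$ with curve $R$, and let $\tau_q(t)=\min\{t/q,(1-t)/(1-q)\}$. For $(y,z)\in\mathbb R^2$ and large $N$, define

$$F_N=F-y\sqrt{\frac{p(1-p)}m}\,\tau_p\circ F,\qquad G_N=G+z\sqrt{\frac{r(1-r)}n}\,\tau_r\circ G. \tag{11}$$

This moves the operating point $(p,r)$, but keeps the conditional laws of the scores on each side of its threshold. The slopes of the curve on each side are multiplied by a constant tending to one. If $y,z\ge0$, the left constant is at least one and the right constant is at most one, so the curve remains convex. If $a<b$, it remains convex for every fixed $(y,z)$ once $N$ is large. We use only these parameter values.

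Let $P_N^{y,z}$ be the law of the data under (11). The likelihood ratio between two of these laws is that of two independent binomial counts. Its logarithm is asymptotically $\mathcal N(-d^2/2,d^2)$, where $d$ is the Euclidean distance between the parameters. The laws are therefore mutually contiguous, and the two error probabilities of any test between them sum to at least

$$2\Phi(-d/2)-o(1), \tag{12}$$

where $\Phi$ is the standard normal distribution function (van der Vaart 1998, Chaps. 6, 7 and 15).

Apply Lemma 2 to the constant sequence $(F,G)$, absorbing (11) into $\xi$ and $\eta$. Under $P_N^{y,z}$, $V_N$ converges to

$$W(y,z)=\operatorname{Var}L\big(\xi-y\sqrt{\beta p(1-p)}\,\tau_p,\ \eta+z\sqrt{\alpha r(1-r)}\,\tau_r\big).$$

If $\omega>0$, the constant sequence is in Case 1, with $J=I$ and $\theta=0$ on $I$. Up to an affine function, the added drift is $ch\sqrt\omega\,\Lambda_I$, where

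$$h=\frac{a\sqrt\omega}{c}\left\{y\sqrt{\frac\beta{p(1-p)}}+z\sqrt{\frac\alpha{r(1-r)}}\right\}.$$

By (6) and Lemma 1,

$$W(y,z)=V_0+c^2\omega\,v(h). \tag{13}$$

This equals $V_-$ at $y=z=0$ and tends to $V_+$ as $y=z\to\infty$.

If $a<b$, the constant sequence is in Case 2, with $\psi(u)=\min(au,bu)$. Then $W(y,0)$ tends to $\sigma^2(a)=V_-$ as $y\to+\infty$, and to $\sigma^2(b)=V_+$ as $y\to-\infty$. In the remaining situation, $\omega=0$ and $a=b$, we have $V_-=V_+$.

## 3 Variance estimator that attains the minimax factor

Contiguous alternatives thus come arbitrarily close to both ends of $[V_-,V_+]$. This suggests reporting the geometric mean of the two ends. They are unknown and depend discontinuously on $R$, so we replace them by bounds built from the slopes and chords that nearly fit the ROCCH at $p$.

> **Algorithm 1:** Minimax estimation of the variance of the ROCCH
>
> **input:** the ROCCH $\tilde R$, the rate $p$, the sample sizes $m,n$
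> **output:** an estimate $T_N^{\rm mm}$ of $N\operatorname{Var}\tilde R(p)$
>
> 1. Put $\tilde r=\tilde R(p)$ and $\delta=N^{-1/4}$.
> 2. Let $[\hat a,\hat b]$ be the set of $s\ge0$ with $\tilde R(t)\le\tilde r+s(t-p)+\delta$ for all $t\in[0,1]$.
> 3. Call an interval $(u,w)$ with $0<u<p<w<1$ *admissible* if the chord of $\tilde R$ over it is at least $\tilde r-\delta$ at $p$. Let $\hat\omega$ be the supremum of $\omega(J)$ over admissible $J$.
> 4. Compute
> $$\hat V_+=N\Big\{\frac{\tilde r(1-\tilde r)}n+\frac{\hat b^2p(1-p)}m\Big\},$$
> $$\hat V_-=N\Big\{\frac{\tilde r(1-\tilde r)}n+\frac{\hat a^2p(1-p)}m-(1-v_0)\Big(\frac{\hat a}n+\frac{\hat a^2}m\Big)\hat\omega\Big\}.$$
> 5. Output $T_N^{\rm mm}=\{\hat V_+\max(\hat V_-,0)\}^{1/2}$.

**Theorem 2** *In the setting of Sect. 2.1, for every convex ROC curve $R$ with $R(p)<1$,*

$$\inf_TC(T;R)=C(T^{\rm mm};R)=\sqrt{V_+/V_-}.$$

*The infimum is over all estimators, including those that use the raw scores or depend on $R$.*

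*Proof* For the lower bound, suppose that $1\le C<\sqrt{V_+/V_-}$. By Sect. 2.4 there are two parameter values in (11) whose limiting variances have ratio greater than $C^2$. For large $N$, the two intervals $[C^{-1}V_N,CV_N]$ are disjoint. Asking whether $T_N$ lies in the first interval defines a test between the two laws. By (12), (3) fails for at least one of them.

For the upper bound, it suffices to consider a regular sequence. Fix an outcome at which the coupled empirical processes converge. The numbers $\hat a,\hat b,\hat\omega$ are bounded, so consider any subsequence along which they converge, to $a',b',\omega'$. We show that along it

$$V_-\le\lim\hat V_-\le\lim V_N\le\lim\hat V_+\le V_+. \tag{14}$$

This places every limit point of $T_N^{\rm mm}/V_N$ between $\sqrt{V_-/V_+}$ and $\sqrt{V_+/V_-}$ almost surely, which proves the theorem.

We begin with the outer inequalities. By (7) with $t$ in place of $p$,

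$$\tilde R(t)=R_N(t)+O(\varepsilon)\quad\text{for each }t\in(0,1). \tag{15}$$

Passing to the limit in line 2 shows that $a'$ and $b'$ are slopes of supporting lines of $R$ at $p$. Hence $a\le a'\le b'\le b$.

If $\omega'>0$, then along a further subsequence admissible intervals converge to an open interval $J'\ni p$ with $\omega(J')=\omega'$. A subinterval of an admissible interval is admissible if it contains $p$, because $\tilde R$ is concave. By (15), every chord of $R$ that spans $p$ and has its ends in $J'$ passes through $(p,r)$. Thus $R$ is affine on $J'$. In all cases, then, $\omega'\le\omega$. Since $\omega>0$ forces $a'=a$, the outer inequalities follow.

For the inner inequalities we use $\varepsilon=o(\delta)$ and treat the two cases of Sect. 2.3.

1. Here $a'=b'=a$. For $u<p<w$ in $J$, the values $\theta_N(u)$ and $\theta_N(w)$ are bounded. By (15), the chord of $\tilde R$ over $(u,w)$ is $\tilde r-O(\varepsilon)$ at $p$, so $(u,w)$ is eventually admissible. Hence $\omega'\ge\omega(J)$, and (9) gives the inner inequalities.

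2. Fix $u<u'$, and let $s$ be the secant slope of $R_N$ between $p+\varepsilon u$ and $p+\varepsilon u'$. It is bounded and nonnegative, and it is the slope of a supporting line of $R_N$ at a point within $O(\varepsilon)$ of $p$. Hence $R_N(t)\le R_N(p)+s(t-p)+O(\varepsilon)$ uniformly in $t$. It follows that $\hat G(x)\le\tilde r+s(\hat F(x)-p)+O(\varepsilon)$ uniformly in $x$. The hull lies below the same line, so eventually $s\in[\hat a,\hat b]$. Every secant slope of $\psi$ therefore lies in $[a',b']$, and (10) gives the inner inequalities. □

By (2), locally uniformly consistent estimation fails in exactly two situations: when $p$ is inside a straight segment, and when $p$ is at a corner and $\beta>0$. Maximizing over both gives a global result. We call $R(p)(1-p)/\{p(1-R(p))\}$ the *odds ratio* of $R$ at $p$.

**Corollary 1** *For $1<\Omega<\infty$, let $\mathcal P_\Omega$ consist of the pairs in $\mathcal P$ whose odds ratio at $p$ is at most $\Omega$, and put*

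$$C_\Omega=\max\left\{\Big(\frac32-\frac{32}{9\pi}\Big)^{-1/2},\ \Big(\frac{\alpha+\beta\Omega}{\alpha+\beta/\Omega}\Big)^{1/2}\right\}.$$

*If $C>C_\Omega$, then $T^{\rm mm}$ satisfies (3) uniformly over $\mathcal P_\Omega$. If $C<C_\Omega$, no estimator does.*

*Proof* By Helly's theorem, every sequence in $\mathcal P_\Omega$ has a subsequence approaching a convex curve with odds ratio $O\le\Omega$. If $\omega>0$ for this curve, then $V_+/V_-\le1/v_0$. If $\omega=0$, then (1) gives

$$\frac{V_+}{V_-}\le\frac{\sigma^2(r/p)}{\sigma^2((1-r)/(1-p))}=\frac{\alpha+\beta O}{\alpha+\beta/O}.$$

The upper bound now follows from Theorem 2.

The first inequality is an equality at the diagonal. The second is an equality at the curve joining $(0,0)$, $(p,r)$ and $(1,1)$ by two segments, where $r>p$. If $O<\Omega$, the perturbations (11) eventually belong to $\mathcal P_\Omega$. Applying the lower bound argument at the diagonal, and at two-segment curves with $O\uparrow\Omega$, completes the proof. □

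For balanced samples the second term in $C_\Omega$ is $\sqrt\Omega$. When positives are rare it is one, and $C_\Omega\approx1.648$ for every $\Omega$.

The obstruction is already present at moderate confidence levels. At the diagonal, the choice $(y,z)=h(\sqrt\beta,\sqrt\alpha)$ with $h>0$ has distance $d=h$ from the origin, and (13) gives $W=p(1-p)v(h)$. If $C^2<v(h)/v_0$, then by (12) every estimator misses by more than the factor $C$ with worst-case probability at least $\Phi(-h/2)-o(1)$. Gaussian integration by parts gives $v(h)=\{6+h^2-e(h)^2+2e'(h)\}/4$. Here, with $\phi=\Phi'$,

$$e(h)=(h+2h^{-1}-h^{-3})\{2\Phi(h)-1\}+2(1+h^{-2})\phi(h)$$

is the mean of the noncentral $\chi_5$ variable $\sqrt{X^2+\Gamma}$. Thus $v(1)\approx0.588$ and $v(3)\approx0.864$. Asymptotically and in the worst case, every estimator misses by more than a factor $1.25$ with probability at least $0.30$, and by more than a factor $1.5$ with probability at least $0.066$.

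The lower bound $v_0^{-1/2}$ also holds within the equal-variance binormal model. Take unit variances and class means $-h\sqrt{\beta/m}$ and $h\sqrt{\alpha/n}$, which again give $d=h$. By Lemma 2, $V_N\to\operatorname{Var}M_{(0,1)}(h\kappa+B)$, where $\kappa=\phi\circ\Phi^{-1}$. Since $\kappa$ is strictly concave, the maximizing two-point measures concentrate at $p$ as $h\to\infty$. Hence $M_{(0,1)}(h\kappa+B)-h\kappa(p)\to B(p)$, dominated by $\|B\|$. The limiting variance goes from $v_0p(1-p)$ at $h=0$ to $p(1-p)$, and the same testing argument applies.

## 4 Accuracy of the conditional bootstrap

With unlimited replications, the estimator of Lim and Won (2012) is, in our normalization,

$$T_N^{\rm cb}=N\operatorname{Var}^*H(\hat F,\hat G^*)+N\operatorname{Var}^*H(\hat F^*,\hat G).$$

Here $\hat F^*$ and $\hat G^*$ are obtained by resampling the respective classes, and $\operatorname{Var}^*$ is the variance given the data.

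**Theorem 3** *In the setting of Sect. 2.1, for every convex ROC curve $R$ with $R(p)<1$,*

$$C(T^{\rm cb};R)=V_+/V_0,$$

*where the right side is infinite if $V_0=0$.*

*Proof* Consider a regular sequence, and couple the resamples independently of the data in the manner of Sect. 2.3. Then $\hat F^*=F_N+\varepsilon(\xi+\xi^*)\circ F_N+o(\varepsilon)$, and likewise for $\hat G^*$, where $(\xi^*,\eta^*)$ is an independent copy of $(\xi,\eta)$. By Lemma 2, (7) and the DKW inequality applied to the resamples, almost surely

$$T_N^{\rm cb}\to Q(\xi,\eta):=\operatorname{Var}^*L(\xi,\eta+\eta^*)+\operatorname{Var}^*L(\xi+\xi^*,\eta).$$

The functional $Q$ is continuous because $L$ is Lipschitz.

In Case 2, the argument for (10) gives $\sigma^2(a)\le Q\le\sigma^2(b)$. In Case 1, apply (6) with drift $\theta+\zeta$, replacing $\beta$ by zero for the first term and $\alpha$ by zero for the second. This gives

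$$Q=\sigma^2(a)-c^2\omega(J)+\operatorname{Var}^*M_J(\theta+\zeta+\sqrt{\alpha a}\,B)+\operatorname{Var}^*M_J(\theta+\zeta+a\sqrt\beta\,B), \tag{16}$$

where the variances are over $B$. By Theorem 1, they sum to at most $c^2\omega(J)$. In both cases $V_0\le Q\le V_+$. Since also $V_0\le\lim V_N\le V_+$, the factor is at most $V_+/V_0$.

For the reverse inequality, take the constant sequence $(F,G)$. The support of $(\xi,\eta)$ contains $(k\sqrt\beta\,\tau_p,-k\sqrt\alpha\,\tau_r)$ for every real $k$. We evaluate $Q$ at these points.

1. If $\omega>0$, then $\zeta$ is, up to an affine function, a multiple of $\Lambda_I$ whose coefficient tends to $-\infty$ as $k\to+\infty$. Since $v(-\infty)=0$, (16) gives $Q\to V_0$.
2. If $\omega=0$, then $\psi(u)=\min(au,bu)$, and $Q\to\sigma^2(a)=V_0$ as $k\to-\infty$.

By continuity, $P\{Q(\xi,\eta)<V_0+\gamma\}>0$ for every $\gamma>0$. Hence $P_N^{0,0}(T_N^{\rm cb}<V_0+\gamma)$ has a positive lower limit. By Sect. 2.4 we may choose $(y,z)$ with $W(y,z)>V_+-\gamma$. By contiguity, the probability of the same event does not tend to zero under $P_N^{y,z}$. The factor is therefore at least $(V_+-\gamma)/(V_0+\gamma)$, and we let $\gamma\to0$. □

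If $V_+=V_-$, then also $V_0=V_+$. The conditional bootstrap is thus locally uniformly consistent whenever any estimator is. In every other case its factor is at least the square of the best one, because $V_0\le V_-$. At the diagonal $V_0=0$, so it has no finite uniform factor over any class $\mathcal P_\Omega$. When $\alpha=1$ the second term of $Q$ vanishes, and the same conclusions hold for the shortcut of resampling only the positives.

Table 1 illustrates Theorems 2 and 3. In the last three rows, the curve consists of two segments meeting at $(0.1,0.8)$.

**Table 1** Accuracy factors computed from (2)

| Curve | $p$ | $m/n$ | Best possible | Conditional bootstrap |
|---|---|---|---|---|
| Equal-variance binormal, positive separation | any | any | 1 | 1 |
| Diagonal | any | any | 1.648 | $\infty$ |
| Two segments, inside the first | 0.05 | 1 | 1.237 | 2.216 |
| Two segments, at the corner | 0.1 | 1 | 6 | 36 |
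| Two segments, at the corner | 0.1 | 20 | 1.672 | 2.796 |

A bootstrap modified to be pointwise consistent cannot reach the best factor on a straight segment. Indeed, if $\omega>0$ and $T_N$ is consistent at $(F,G)$, then $T_N\to V_-$ in probability under $P_N^{0,0}$. By contiguity the same holds under every $P_N^{y,z}$, so $C(T;R)\ge V_+/V_-$. Every optimal estimator, including Algorithm 1, must give up pointwise consistency there.

## 5 Conclusion

In this paper we determined how far the conditional bootstrap for the pointwise variance of the ROCCH can be improved. Its accuracy factor $V_+/V_0$ can be lowered to $\sqrt{V_+/V_-}$ and no further. Straight segments and corners are the only obstacles to locally uniformly consistent estimation. The first costs at most the universal factor $1.647\ldots$, while the cost of the second is governed by the odds ratio and the class ratio. These results are asymptotic, and concern continuous scores with a convex ROC curve at a fixed false positive rate $p$ with $R(p)<1$. Tied scores, rates that tend to zero, and the exact factor at a fixed confidence level are not covered.
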